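# Local Search over Scarf's Neighbors: Monotone Paths with $2^{O(n)}$ Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarf showed that a method based on the minimal neighborhood system of an integer program can be accelerated to run in polynomial time when there are two variables. We study local search over the same neighbors in any number $n$ of variables. We assume that the feasible region above each objective level is bounded, and we break ties lexicographically. A *link* is a repeated application of one improving neighbor. From every feasible point there exists a feasible, improving path to the optimum with at most $2^{36n}$ links, whatever the number of inequalities and the size of the coefficients. The same bound holds for every test set. For the neighbors in two variables, two links suffice. We also give an explicit local rule which, for integral data and fixed $n$, uses polynomially many links.

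**Contents**

I. Introduction
II. Neighbors and Test Sets
III. Paths with Real Multiples
IV. Counting Residue Classes
V. Subspaces and Boxes
VI. The Bound for Any Number of Variables
VII. The Case of Two Variables
VIII. An Explicit Rule
Bibliography

## I. Introduction

When activities are indivisible, prices no longer certify that a production plan is optimal. Scarf [1979] proposed a certificate of another kind. He attached a system of neighbors to the technology, showed that a plan which no neighbor improves is optimal, and showed that no smaller system has this property. A plan can therefore be improved one neighbor at a time, but this may take exponentially many steps.

For two variables Scarf overcame the slowness. His primitive sets fall into polynomially many "links," along each of which one displacement is repeated. Crossing a link in one stroke gives a polynomial algorithm (his Theorems 11.9 and 12.1). The argument depends on the classification of empty lattice polygons. The purpose of this paper is to carry the acceleration to any number of variables, and to remove the dependence of the number of links on the data. Scarf accelerates a path of labeled primitive sets. I shall instead accelerate the monotone algorithm of his Section II, which uses the same neighbors and keeps every iterate feasible.

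Consider the problem, with real coefficients,

$$\max\ a_0h\quad\text{subject to}\quad a_ih\ge b_i\ \ (i=1,\dots,m),\qquad h\in\mathbb Z^n. \tag{1.1}$$

The following assumption is in force throughout.

**1.2 [Assumption].** The only $h\in\mathbb R^n$ with $a_ih\ge0$ for all $i=0,\dots,m$ is $h=0$.

Ties are broken as in Scarf's Rule 9.1. We write $h\succ_i h'$ if the difference $d=h-h'$ makes $(a_id,a_0d,\dots,a_md)$ lexicographically positive. Each $\succ_i$ is a total order on $\mathbb R^n$. The *optimum* is the feasible lattice point which is largest under $\succ_0$.

**1.3 [Definition].** A *test set* is a set $M$ of lattice vectors $u\succ_00$, called *moves*, with the following property: for every lattice vector $w\succ_00$, some $u\in M$ satisfies
$$a_iu\ge\min(0,a_iw)\qquad(i=1,\dots,m).$$
A *link* is a passage from a feasible point $h$ to a feasible point $h+ku$, where $u\in M$ and $k$ is a positive integer.

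The condition says that, for every right hand side, each feasible point other than the optimum can be improved by a move. Scarf's improving neighbors form a test set, as we recall in Section II. So do Gröbner bases of the associated toric ideal [Thomas, 1995].

**1.4 [Theorem].** For every test set and every feasible point $x$ of (1.1), there is a path of at most $2^{36n}$ links from $x$ to the optimum.

**1.5 [Theorem].** If $n=2$ and the moves are the improving neighbors, two links suffice.

These two theorems assert that short paths exist. I claim no running time for finding the path of Theorem 1.4. The next theorem concerns a rule that can be executed by consulting the test set alone.

**1.6 [Theorem].** Starting from a feasible point, repeatedly replace $h$ by a feasible point $h+2^ku$, with $u\in M$ and the integer $k\ge0$ as large as possible. For integral data and fixed $n$, this rule reaches the optimum after a number of links polynomial in the binary length of the data and the starting point.

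Polynomial solvability for fixed $n$ has been known since Lenstra [1983]. The running time was improved by Eisenbrand [2003] and by Reis and Rothvoss [2023], among others, and Luo [2026] has obtained $2^{O(n)}$ times a polynomial. These methods branch on lattice subspaces and do not bound paths of neighbors. The present results do not improve their running times.

Short paths are known for a much richer set of moves, the Graver basis. The difference of two feasible points is a sign-compatible sum of multiples of linearly many Graver elements [Sebő, 1990]. Consequently the best improving step converges in polynomially many iterations [Hemmecke, Onn and Weismantel, 2011; De Loera, Hemmecke and Lee, 2015]. Natura's [2026] strongly polynomial bound for circuit walks in linear programming also uses sign-compatible sums. Neighbors do not provide such sums, and Section VIII shows that the best improving step can be exponentially slow even in the plane.

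The closest earlier result I know is Theorem 3.15 of Stanley and Windisch [2016]. For a Markov basis, it bounds the number of links, without monotonicity, independently of the right hand side. Their constant depends on the matrix and on the moves. The bound in Theorem 1.4 is monotone and depends on $n$ alone. The unit cube, with the unit vectors as moves, shows that $n$ links may be needed. I do not know whether a subexponential bound holds, and I have not tried to reduce the constant 36.

Several ingredients of the proof are familiar. Arguments by residue classes go back to Doignon [1973], Bell [1977] and Scarf [1977]. The alternative between a wide body and a problem of lower dimension is Lenstra's. The dilation of a path appears in Lemma 3.14 of Stanley and Windisch. Lemma 4.4 adapts the ball-growing technique of graph decomposition, as in Awerbuch [1985]. The work lies in combining these so that each added dimension costs only a constant factor.

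## II. Neighbors and Test Sets

For a nonzero lattice vector $h$, let
$$I(h)=\{z\in\mathbb Z^n:\ z\succ_i\min\nolimits_i(0,h)\text{ for }i=0,\dots,m\},$$
where $\min_i$ refers to $\succ_i$. This set is finite by Assumption 1.2.

**2.1 [Definition].** The vector $h$ is a *neighbor* if $I(h)$ is empty. It is *improving* if $h\succ_00$.

This is the usual restatement of Scarf's requirement that $0$ and $h$ belong to a common primitive set. Since $I(-h)=I(h)-h$, the negative of a neighbor is a neighbor.

Every nonzero vector is positive in some row and negative in another. Hence $I(h)$ contains no integral multiple of $h$. It follows that

$$z\in I(h)\ \Longrightarrow\ I(z)\text{ and }z+I(h-z)\text{ are subsets of }I(h)\setminus\{z\}. \tag{2.2}$$

**2.3 [Lemma].** The improving neighbors form a test set.

This is a form of Scarf's Theorem 2.3, and the argument is short. Let $w\succ_00$. If $w$ is not a neighbor, replace it by some $z\in I(w)$. Then $z\succ_00$ and $a_iz\ge\min(0,a_iw)$ for all $i$. By (2.2) the replacements end at a neighbor. ∎

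## III. Paths with Real Multiples

The induction requires a more general setting. A *system of rank $n$* consists of:

- a lattice $\Lambda$ of rank $n$, spanning a real vector space $V$;
- a bounded convex set $P$ in a translate of $V$;
- a total order $\succ$ on $V$, preserved by translations and by positive scalars;
- a set $M\subset\Lambda$ of moves $u\succ0$.

We call $z$ *better* than $z'$ if $z-z'\succ0$. Points of $P$ need not be lattice points.

Let $t>0$ be real. A point $z\in P$ is *$t$-optimal* if it is the best point of the finite set $P\cap(z+t\Lambda)$. It is *$t$-blocked* if $z+tu\notin P$ for all $u\in M$.

A *$t$-path* is a sequence of points of $P$ whose successive differences, its links, have the form $ktu$ with $u\in M$ and $k$ a positive integer. A path may have no links. A $kt$-path is also a $t$-path.

If $w\in P$ and $0<\theta\le1$, the map $z\mapsto\theta z+(1-\theta)w$ takes a $t$-path to a $\theta t$-path. We say that the path is *carried with weight $\theta$*.

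**3.1 [Definition].** A *$j$-box of side $t$* with corner $z$ is a subset of $P$ of the form
$$z+[0,t]u_1+\dots+[0,t]u_j,$$
where $u_1,\dots,u_j$ are linearly independent moves. A *$t$-jump* is a passage from the corner of such a box to any of its points, and it counts as $j$ links. A *chain* is a concatenation of *blocks*, each a $t$-path or a $t$-jump with its own value of $t$. Its *defect* is the sum of $1/t$ over the blocks.

A chain may use arbitrary real multiples of moves. The defect measures how much of it is lost when integral multiples are required.

**3.2 [Lemma].** Suppose a chain from $v$ to $e$ has at most $L$ links and defect at most $\delta$. If $0<\tau\delta<1$, there is a $\tau$-path with at most $L$ links from $v$ to a point
$$(1-\tau\delta)e+\tau\delta w.$$
Here $w$ lies in the convex hull of the initial and final points of the blocks and the boxes of the jumps.

By rescaling we may take $\tau=1$. We maintain a point $\theta z+(1-\theta)w$, where $z$ is the current end of a block. Initially $\theta=1$ and $z=v$.

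If the next block is a $t$-path, carry it with weight $\theta'=\lfloor\theta t\rfloor/t$, leaving the weight $\theta-\theta'$ at $z$. The result is a 1-path.

If the next block is a $t$-jump to $z+\sum\alpha_iu_i$, put
$$\theta'=\theta-1/t,\qquad \beta_i=t\bigl(\lceil\theta'\alpha_i\rceil-\theta'\alpha_i\bigr)\in[0,t).$$
Add the vectors $\lceil\theta'\alpha_i\rceil u_i$ in turn. This moves the weight $\theta'$ to $z+\sum\alpha_iu_i$ and the weight $1/t$ to $z+\sum\beta_iu_i$, and both stay in the box throughout.

In either case $\theta$ falls by at most $1/t$, so it ends at no less than $1-\delta$. Any surplus weight on $e$ is included in $w$. ∎

Taking $\tau=2$ and carrying the resulting path with weight $1/2$ gives a form we shall use twice.

**3.3 [Corollary].** If a chain from $x$ to $e$ has defect at most $1/4$, there is a 1-path with no more links from $x$ to $\frac12x+\frac14e+\frac14w$, with $w$ as in Lemma 3.2.

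We also need a way to say that a point is near the top of $P$.

**3.4 [Definition].** A point of $P$ is *$T$-high* if it is at least as good as some point which is $s$-optimal for an $s\le T$. A point is *$(t,T,L)$-ready* if, for every real $\tau$ with $0<\tau\le t$, it has a $\tau$-path with at most $L$ links to a $T$-high point.

The $T$-high points form a convex set, and no chain leaves it.

**3.5 [Lemma].**

1. A $T$-high point is not the corner of an $n$-box of side $T$ or more.
2. Let $\Pi$ be a box all of whose points are $(t,T,L)$-ready. A convex combination of points of $\Pi$ and $T$-high points, with total weight at least $1/2$ on $\Pi$, is $(t/2,T,L)$-ready.

For the first statement, let the corner $z$ be at least as good as an $s$-optimal point $e$, with $s\le T$. The box would contain a point $z+\sum\alpha_iu_i$ of $e+s\Lambda$ with all $\alpha_i\in(0,s]$. This point is better than $e$, a contradiction.

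For the second, write the point as $\theta v+(1-\theta)g$, with $v\in\Pi$, $g$ a $T$-high point and $\theta\ge1/2$. Given $\tau\le t/2$, take a $(\tau/\theta)$-path from $v$ to a $T$-high point and carry it with weight $\theta$. ∎

## IV. Counting Residue Classes

When a test set is restricted to a subspace, a blocked point need no longer be optimal. We shall therefore require this implication only at points that can be reached quickly. We shall also measure the length of a path against the number of residue classes that can be reached.

**4.1 [Definition].** A point $e$ is *$(t,L)$-accessible* from $v$ if it ends a chain from $v$ with at most $L$ links, consisting of a $t$-path followed by blocks of total defect at most $1/t$. The whole chain then has defect at most $2/t$.

Let $\nu(e,t,L)$ be the number of classes modulo $4t\Lambda$ which contain the end of a $t$-path from $e$ with at most $L$ links. For a positive integer $r$, the point $v$ is *$(t,L,r)$-sound* if every point $e$ which is $(t,L)$-accessible from $v$ satisfies:

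(a) for every $s\ge t$, if $e$ is $s$-blocked then it is $s$-optimal;

(b) $\nu(e,t,L)\le r$.

**4.2 [Theorem].** Let $D=2^{34}$. In a system of rank $n$, every $(t,D^nr,r)$-sound point has a $t$-path with at most $D^nr$ links to a $t$-optimal point.

Let us first deduce Theorem 1.4. Take $\Lambda=\mathbb Z^n$, the order $\succ_0$, and
$$P=\{z\in\mathbb R^n:\ a_0z\ge a_0x,\ \ a_iz\ge b_i\ (i=1,\dots,m)\}.$$
This set is bounded by Assumption 1.2. Suppose $e$ and $e+sw$ lie in $P$, where $w\succ_00$ is a lattice vector. The move $u$ supplied by Definition 1.3 satisfies $e+su\in P$, so (a) holds everywhere. Condition (b) holds with $r=4^n$. Theorem 4.2 with $t=1$ gives at most $2^{34n}4^n=2^{36n}$ links.

The proof of Theorem 4.2 occupies the rest of this section and the next two. We begin by noting how soundness is inherited.

**4.3 [Lemma].** Let $v$ be $(t,L,r)$-sound, and let $L'+L''\le L$.

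1. The end of a $t$-path from $v$ with at most $L'$ links is $(t,L'',r)$-sound.
2. Suppose a chain from $v$ with at most $L'$ links consists of a $t$-path followed by blocks of total defect $\delta$. If $\delta+2/s\le1/t$, its end is $(s,L'',r)$-sound.

In both cases, concatenation shows that the points in question are $(t,L)$-accessible from $v$. In the second we also use $\nu(e,s,L'')\le\nu(e,t,L)$, which follows by contracting paths toward $e$ in the ratio $t/s$. ∎

For $X\subset P$ and a positive integer $F$, let $\mathcal R(t,F,X)$ denote the following assertion:

> For every $r$, each $(t,Fr,r)$-sound point has a $t$-path with at most $Fr$ links which ends at a $t$-optimal point or in $X$.

Passing from scale $4t$ to scale $t$ by optimizing in one residue class after another could cost a factor $4^n$. The next lemma reduces this factor to a constant.

**4.4 [Lemma].** Suppose that, for every $r$, each $(4t,Fr,r)$-sound point has either a $4t$-path to a $4t$-optimal point or a $t$-path to $X$, with at most $Fr$ links. Then $\mathcal R(t,12F,X)$ holds. In particular, $\mathcal R(4t,F,X)$ implies $\mathcal R(t,12F,X)$.

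Take $t=1$ and let $v$ be $(1,12Fr,r)$-sound. We proceed in rounds, each of which retires some classes modulo $4\Lambda$. When $N$ classes have been retired, the current point $x$ will satisfy three conditions:

- it has been reached from $v$ by a 1-path with at most $9FN$ links;
- it is better than every point of $P$ in a retired class;
- each retired class contains the end of a 1-path from $v$ with at most $10Fr$ links, so that $N\le r$ by (b).

Initially $x=v$ and $N=0$.

Let $\rho$ be the least positive integer with $\nu(x,1,3F\rho)\le\rho$. Condition (b) gives $\rho\le r$. Let $B$ be the set of ends of 1-paths from $x$ with at most $F\rho$ links. Then $B$ meets at least $\rho/3$ classes. This is clear for $\rho\le3$, and otherwise minimality gives
$$\nu(x,1,F\rho)\ge\nu\bigl(x,1,3F\lfloor\rho/3\rfloor\bigr)\ge\lfloor\rho/3\rfloor+1.$$
None of these classes has been retired. We retire all of them now, which preserves the third condition. Let $y$ be the best point of $P$ in any of them, and choose $x'\in B$ in the class of $y$.

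I claim that $x'$ is $(4,F\rho,\rho)$-sound. Let $e$ be $(4,F\rho)$-accessible from $x'$. The chain from $x'$ to $e$ has defect at most $1/2$. Thus $e$ is $(1,11Fr)$-accessible from $v$, and (a) holds at $e$.

By Lemma 3.2, a 1-path with at most $F\rho$ links leads from $x'$ to a point $z=\frac12e+\frac12w$ with $w\in P$. We may write $z=\frac14e+\frac34w'$ with $w'\in P$. A 4-path from $e$ with displacement $4h$, carried with weight $1/4$, becomes a 1-path from $z$ with displacement $h$. Therefore
$$\nu(e,4,F\rho)\le\nu(z,1,F\rho)\le\nu(x,1,3F\rho)\le\rho,$$
which proves the claim.

Go from $x$ to $x'$ and apply the hypothesis. We arrive in $X$ or at $y$. Stop if we are in $X$ or if $y$ is 1-optimal. Otherwise (a) provides one more link from $y$, and its end becomes the current point.

The round uses at most $2F\rho+1\le3F\rho$ links, which is at most $9F$ for each class retired. The three conditions are thus preserved. Since $N$ increases and never exceeds $r$, the process stops within $9Fr$ links. ∎

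## V. Subspaces and Boxes

Theorem 4.2 is trivial in rank zero. In this section and the next we fix a system of rank $n\ge1$ and assume the theorem for all smaller ranks.

Let $U$ be a subspace spanned by $j<n$ independent moves. A *$U$-chain* is a chain all of whose moves, including those of its boxes, lie in $U$. A pair $(e,s)$ is an *exit from $U$* if $e$ is not $s$-blocked, but $e+su\notin P$ for every $u\in M\cap U$. At an exit, some move outside $U$ can be applied with multiple $s$.

**5.1 [Lemma].** Let $v$ be $(t,D^jr,r)$-sound. Then at least one of the following holds.

1. There is a $t$-path with at most $D^jr$ links from $v$ to a $t$-optimal point.
2. There is an exit $(e,s)$ from $U$ with $s\ge t$, where $e$ ends a $U$-chain from $v$ with at most $D^jr$ links and defect at most $2/t$.

Suppose the second alternative fails. Consider the system of rank $j$ formed by $\Lambda\cap U$, $P\cap(v+U)$ and $M\cap U$. Let $e$ be $(t,D^jr)$-accessible from $v$ in this subsystem, and let $s\ge t$. If $e$ is $s$-blocked in the subsystem, it is $s$-blocked in the whole system, since $(e,s)$ is not an exit. It is therefore $s$-optimal in the whole system, and hence in the subsystem.

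Condition (b) also passes to the subsystem, because $4t\Lambda\cap U=4t(\Lambda\cap U)$. So $v$ is sound there, and the induction hypothesis gives a path to a point which is $t$-optimal in the subsystem. That point is accessible and $t$-blocked in the subsystem. By the preceding paragraph it is $t$-optimal in the whole system. ∎

Let $X_j(t)$ be the set of corners of $j$-boxes of side $t$. The next lemma says that we can either optimize quickly or find many independent moves that admit large multiples.

**5.2 [Lemma].** For $1\le j\le n$ and all $t>0$, the assertion $\mathcal R\bigl(t,\,2^{30}D^{j-1},\,X_j(2^{14}t)\bigr)$ holds.

We first show, for $0\le j<n$, that
$$\mathcal R(t,D^j,X_j(t))\text{ for all }t\quad\Longrightarrow\quad\mathcal R(t,24D^j,X_{j+1}(t))\text{ for all }t. \tag{5.3}$$
It suffices to verify the hypothesis of Lemma 4.4 with $F=2D^j$ and $X=X_{j+1}(t)$.

From a $(4t,2D^jr,r)$-sound point, a $4t$-path with at most $D^jr$ links reaches a $4t$-optimal point or the corner $x$ of a $j$-box of side $4t$. In the latter case $x$ is $(4t,D^jr,r)$-sound. Apply Lemma 5.1 at scale $4t$ to the span $U$ of the moves of the box. Either we reach a $4t$-optimal point, or there are a chain from $x$ to a point $e$, of defect at most $1/(2t)$, and a move $u\notin U$ with $e+4tu\in P$.

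In the second event, apply Lemma 3.2 with $\tau=4t/3$ and carry the resulting path with weight $3/4$. This gives a $t$-path with at most $D^jr$ links from $x$ to
$$z=\tfrac14x+\tfrac14e+\tfrac12w,\qquad w\in P.$$
Letting $x$ range over its box and $e$ over the segment $e+[0,4t]u$ produces a $(j+1)$-box of side $t$ at $z$. This proves (5.3).

The premise of (5.3) is trivial for $j=0$, and $24\le D$. Hence $\mathcal R(t,24D^{j-1},X_j(t))$ holds for $1\le j\le n$ and all $t$. Use it at scale $4^7t=2^{14}t$, and apply Lemma 4.4 seven times. Since $24\cdot12^7<2^{30}$, the lemma follows. ∎

## VI. The Bound for Any Number of Variables

We now complete the proof of Theorem 4.2. By rescaling $\Lambda$ and $M$ we may assume that its scale is 1, which frees the letter $t$. Let $v_0$ be $(1,D^nr,r)$-sound, and put
$$\mu_j=D^jr/8.$$
For the given $r$, the path of Lemma 5.2 has at most $\mu_j/2$ links. Moreover,
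$$\mu_j,\quad j,\quad D^jr\ \le\ \mu_{j+1}/16. \tag{6.1}$$

The plan is to build a box one dimension at a time, keeping every point of it ready at a scale comparable to its side. A box of full dimension then lets us correct our residue and pass over all the remaining scales at once.

**6.2 [Definition].** A *position of rank $j$* consists of a point $x$, reached from $v_0$ by a 1-path with at most $\mu_j$ links, and a $j$-box $\Pi$ with corner $x$ and side $t\ge1$, all of whose points are $(t,32t,\mu_j)$-ready.

Since $P$ is bounded, $v_0$ is $t$-optimal for large $t$, and this gives a position of rank zero. We shall show that a position of rank $j$ yields either a position of rank $j+1\le n$, or a 1-path with at most $5\mu_n$ links from $v_0$ to a 1-optimal point. As $5\mu_n<D^nr$, this proves the theorem.

All the appeals to soundness can be justified at once. Each point at which we use it below ends a chain from $v_0$ with at most $5\mu_n$ links, consisting of a 1-path followed by blocks of total defect at most $1/4$. Such a point satisfies (a) for all $s\ge1$. By Lemma 4.3 it is $(s,\mu_n,r)$-sound for all $s\ge4$. It is also $(1,\mu_n,r)$-sound if the chain is just a 1-path.

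### Step 1. Small scales

Suppose $x$ is $(1,2^{13},\mu_n)$-ready. Follow a 1-path to a $2^{13}$-high point, and apply Lemma 5.2 with index $n$ at scale 1. Lemma 3.5 excludes an $n$-box of side $2^{14}$. We therefore reach a 1-optimal point, within $3\mu_n$ links of $v_0$.

This settles the case $t<256$. From now on $t\ge256$.

### Step 2. Optimizing at the scale of the box

Put $p=\min(j+1,n)$ and $\ell=\mu_j+\mu_p/2$. For $v\in\Pi$ and $\tau\in[t/4,t]$, follow a $\tau$-path to a $32t$-high point, and then apply Lemma 5.2 with index $p$ at scale $\tau$. We obtain a $\tau$-path from $v$ with at most $\ell$ links. Together with the jump from $x$ to $v$, it forms a chain of defect at most $5/t$.

Suppose one of these paths ends at the corner $e$ of a $p$-box of side $2^{14}\tau$. Since $e$ is $32t$-high, Lemma 3.5 gives $p<n$, so $p=j+1$. By Corollary 3.3, a 1-path leads from $x$ to
$$\tfrac14e+\tfrac34\left(\tfrac23x+\tfrac13w\right),$$
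where $w$ is a convex combination of $e$ and points of $\Pi$. The point in parentheses is $(t/2,32t,\mu_j)$-ready by Lemma 3.5. Take a $\frac43$-path from it to a $32t$-high point $g$, and carry this path with weight $3/4$.

We arrive by a 1-path at $\frac14e+\frac34g$. This point is $32t$-high, and it is the corner of a $(j+1)$-box of side $t$. Every point of that box is $32t$-high and hence $(t,32t,0)$-ready. The number of links from $v_0$ is at most $2\mu_j+j+\ell\le\mu_{j+1}$. So we have a position of rank $j+1$.

We may therefore suppose that all these paths end at $\tau$-optimal points. For any $\tau>0$, write $g(v,\tau)$ for the best point of $P\cap(v+\tau\Lambda)$. Our supposition is:

**(6.3)** For all $v\in\Pi$ and $\tau\in[t/4,t]$, there is a $\tau$-path with at most $\ell$ links from $v$ to $g(v,\tau)$.

Let $u_1,\dots,u_j$ be the moves of $\Pi$, and let $U$ be their span.

### Step 3. A box of full dimension

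Suppose $j=n$. Let $y$ be the best point of $P\cap(x+\Lambda)$, and let $\tau=\lfloor t/2\rfloor$. Choose
$$v=x+\sum\alpha_iu_i\ \in\ y+\tau\Lambda,\qquad0\le\alpha_i<\tau,$$
and put
$$z=x+\sum\lceil\alpha_i\rceil u_i,\qquad v'=v+\tau(z-v).$$
Since $z-v\in\Lambda$, we have $v'\in y+\tau\Lambda$. The coefficients of $v'$ lie in $[0,2\tau)$, so $v'\in\Pi$. By (6.3), both $v$ and $v'$ have $\tau$-paths to $y$.

Go from $x$ to $z$ in at most $n$ links. Since $z=(1-1/\tau)v+(1/\tau)v'$, we can carry the first path with weight $1-1/\tau$ and then the second with weight $1/\tau$. Both become 1-paths, and we end at $y$. The total is at most $\mu_n+n+2\ell\le5\mu_n$.

### Step 4. Finding an exit

Suppose $j<n$. Call an exit $(e,s)$ from $U$ *relevant* if $s\ge32$ and $e$ ends a $U$-chain which

- starts at a point $g(v,\tau)$ with $v\in\Pi$ and $\tau\in[t/4,t]$, and
- has at most $D^jr$ links and defect at most $1/16$.

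Let $s^*$ be the supremum of $s$ over the relevant exits, with $s^*=32$ if there are none. Put $\ell'=\ell+D^jr$. We shall repeatedly use the fact that any number in $(0,T]$ has an integral multiple in $(T/2,T]$.

**(6.4)** If $v\in\Pi$ and $s^*<\tau'\le t$, there is a $\tau'$-path with at most $\ell'$ links from $v$ to $g(v,\tau')$.

To see this, apply (6.3) with a multiple $\tau$ of $\tau'$ in $(t/2,t]$. Then apply Lemma 5.1 at scale $\tau'$ to $g(v,\tau)$. Its second alternative would give a relevant exit with $s\ge\tau'>s^*$, so the first holds.

Our aim now is a number $T$ with $64\le T\le t$ and a relevant exit $(e,s)$ such that:

(i) every point of $\Pi$ is $(T,T,\ell')$-ready;

(ii) $s\ge T/8$, and $e$ is $T$-high;

(iii) there is a chain from $x$ to $e$, with at most $j+\ell'$ links and defect at most $1/4$, whose boxes and block ends consist of points of $\Pi$ and $T$-high points.

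*Case A: $s^*\ge t/4$.* Relevant exits exist, since $s^*>32$. Take $T=t$ and a relevant exit with $s\ge t/8$. Then (i) follows from (6.3). For the chain, jump from $x$ to $v$, follow (6.3) to the $T$-high point $g(v,\tau)$, and continue along the $U$-chain to $e$. The defect is at most $5/t+1/16<1/4$. This gives (ii) and (iii).

*Case B: $s^*<t/4$.* Take $T=2s^*$. Then (i) follows from (6.4). If there are no relevant exits, $T=64$ and Step 1 finishes the proof. Otherwise choose one with $s\ge s^*/2$, and let its $U$-chain start at $g(v,\tau)$. The earlier points of this chain need not be $T$-high, so we shall reach $e$ by another route.

Since $\tau\ge t/4>s^*$, there is a positive integer $N$ with $\tau'=\tau/N\in(s^*,2s^*]$. No move in $U$ can be applied at $e$ with multiple $s$, and by convexity none can be applied with multiple $\tau'$. But $(e,\tau')$ is not an exit, because $\tau'>s^*$. So $e$ is $\tau'$-blocked, and by (a) it is $\tau'$-optimal. This proves (ii).

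Next, $g(v,\tau)-v\in\tau'\Lambda$ and $e-g(v,\tau)\in U$. Hence the class $e+\tau'\Lambda$ meets $x+U$. Reducing modulo the vectors $\tau'u_i$, we find a point $v'\in\Pi$ in this class. A class has only one best point, so $g(v',\tau')=e$. The jump to $v'$, followed by the path of (6.4), has defect at most $1/t+1/32$ and satisfies (iii).

### Step 5. Enlarging the box

Choose a move $u\notin U$ with $e+su\in P$. By (iii) and Corollary 3.3, a 1-path leads from $x$ to
$$z=\tfrac12x+\tfrac14e+\tfrac14w,$$
where $w$ is a convex combination of points of $\Pi$ and $T$-high points. For $\alpha_1,\dots,\alpha_j,\beta\in[0,T/32]$,
$$z+\sum\alpha_iu_i+\beta u=\tfrac12\Bigl(x+2\sum\alpha_iu_i\Bigr)+\tfrac14(e+4\beta u)+\tfrac14w.$$
The first point in parentheses lies in $\Pi$. The second is a $T$-high point of $P$, since $4\beta\le s$.

Thus $z$ is the corner of a $(j+1)$-box of side $T/32\ge2$. By (i) and Lemma 3.5, all its points are $(T/32,T,\ell')$-ready. By (6.1), both $\ell'$ and the bound $\mu_j+j+\ell'$ on the links from $v_0$ to $z$ are at most $\mu_{j+1}$. We have a position of rank $j+1$.

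This proves Theorem 4.2, and with it Theorem 1.4. ∎

## VII. The Case of Two Variables

In the plane the exact answer is elementary. The argument uses the operation behind Scarf's chain of quadrilaterals, which replaces one of two basis vectors by their sum. Peeva and Sturmfels [1998] study the same structure algebraically. In this section a *basis* is a basis of $\mathbb Z^2$.

**7.1 [Lemma].** There is a basis consisting of neighbors.

If every lattice vector with coprime coordinates is a neighbor, there is nothing to prove. Otherwise, among such vectors which are not neighbors, choose $h$ with $I(h)$ as small as possible. Take $z_0\in I(h)$. It does not lie on the line through $0$ and $h$.

Among the lattice points of the triangle $0,h,z_0$ which are off that line, let $z$ be one closest to it. Then $z\in I(h)$ by convexity. The triangle $0,h,z$ contains no other lattice points, so $z$ and $h-z$ form a basis. By (2.2) and the choice of $h$, both are neighbors. ∎

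**7.2 [Lemma].** Let the neighbors $u,v$ form a basis. If one row has $u\prec0\prec v$ and another has $v\prec0\prec u$, then $u+v$ is a neighbor.

Since $u+v\notin I(v)$, some row has $u\prec0$ and $u+v\prec0$. Since $-v\notin I(u)$, some row has $v\succ0$ and $u+v\succ0$. Consider a lattice point $z=\alpha u+\beta v$. By symmetry we may assume $\alpha\ge\beta$.

- If $\beta\ge1$, then $z=\beta(u+v)+(\alpha-\beta)u\preceq u+v\prec0$ in the first of these rows.
- If $\alpha\le0$, then $z=\alpha(u+v)-(\alpha-\beta)v\preceq0\prec u+v$ in the second.
- If $\alpha\ge1$ and $\beta\le0$, then $z\preceq u\prec\min(0,u+v)$ in a row with $u\prec0\prec v$.

In every case $z\notin I(u+v)$. ∎

To prove Theorem 1.5, let $y\ne x$ be the optimum. By Lemma 7.1, after changes of sign, $y-x=\alpha u+\beta v$ for a basis of neighbors and integers $\alpha,\beta\ge0$. Choose such a representation with $\alpha+\beta$ least. If one coefficient is zero, one link suffices.

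Otherwise $u+v$ is not a neighbor, since exchanging it for one of $u,v$ would reduce $\alpha+\beta$. By Lemma 7.2 we may assume that no row has $u\prec0\prec v$. In each row, then, either $u\succ0$ or $v\prec0$. Hence $x+\alpha u\succ_i\min_i(x,y)$ for every $i$, and $x+\alpha u$ is feasible.

The optimality of $y$ now gives $v\succ_00$. The excluded sign pattern then forces $u\succ_00$. So $x,\ x+\alpha u,\ y$ is a path of two links. ∎

## VIII. An Explicit Rule

The most natural rule, to take the link with the largest gain, is not polynomial. For an integer $k\ge1$, maximize $-h_1-h_2$ subject to
$$(k+1)h_1-kh_2\ge0,\qquad-kh_1+(k+1)h_2\ge0.$$
By Theorem 9.3 of Scarf [1979], the improving neighbors of this matrix are $-(1,0)$, $-(0,1)$ and $-(1,1)$. The two slacks add up to $S=h_1+h_2$. Start at $4(k+1)\cdot(k+1,k)$, where one slack is zero and $S=S_0=4(k+1)(2k+1)$.

After a maximal coordinate link one slack is at most $k$, so a diagonal link gains at most $2k$. While $S\ge S_0/2$, the best coordinate link gains more than $2k$ but at most $S_0/(k+1)$. The rule therefore uses at least $(k+1)/2$ links, although the data have $O(\log k)$ digits. The same starting point shows that Theorem 1.5 is sharp.

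The rule of Theorem 1.6 prefers large multiples instead, in the manner of the scaling method of Edmonds and Karp [1972]. Let $P$ be the polytope used in Section IV. Choose an integer $K\ge1$ such that any two points of $P$ differ by less than $2^K$ in every coordinate. For integral data, $K$ can be taken polynomial in the binary length of the data and the starting point.

Each link is found by asking, for at most $K$ exponents $k$, whether some move can be applied with multiple $2^k$. The rule stops only at the optimum. Theorem 1.6 thus follows from the next estimate.

**8.1 [Theorem].** The rule uses at most $(2K)^n(4n)^{n^2}$ links.

Let $N_d$ be the largest number of consecutive links whose moves span a space of dimension at most $d$. Then $N_0=0$. Consider such a run with $d\ge1$, and let $U$ be the span of its moves. Divide it into stretches, beginning a new stretch at each link whose exponent is smaller than all earlier exponents of the run. There are at most $K$ stretches.

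Suppose a stretch starts at $h$ with exponent $k$. All its exponents are at least $k$. The point $h$ is $2^{k+1}$-blocked, and hence $2^{k+1}$-optimal. Let $q$ be the power of two with $2d\le q<4d$. Call a link of the stretch *long* if its multiple is at least $q2^k$, and *short* otherwise. The first link is short.

The long links span fewer than $d$ dimensions. Otherwise the average of $d$ independent long links, regarded as segments, would contain a $d$-box of side $2^{k+1}$ in $h+U$, with a corner better than $h$. This box would meet $h+2^{k+1}\mathbb Z^n$, which is impossible.

Each short link starts at a $q2^k$-optimal point. These starting points are therefore distinct modulo $q2^k\mathbb Z^n$. They all lie in $h+2^k(\mathbb Z^n\cap U)$, so there are at most $q^d$ of them. Each short link is followed by at most $N_{d-1}$ consecutive long links. Hence
$$N_d\le K(4d)^d(1+N_{d-1}).$$
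It follows that $1+N_d\le2K(4n)^n(1+N_{d-1})$, and the stated bound results by induction. ∎
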